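# Exact Worst-Case Robustness and Step-Size Limits of Filtered-Error and Filtered-x Adaptive Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rupp and Sayed showed that a small gain condition is sufficient for the $l_2$-stability of the LMS and filtered-error LMS algorithms. This paper gives necessary and sufficient conditions and exact worst-case error energies. It treats the general update with $M$ weights in which the regressor passes through an FIR filter $G$ of order $D$ and the error through an FIR filter $F$. The data are complex and deterministic, and adaptation is not assumed to be slow.**

**For $G=1$, $M\ge2$, and a bounded time-variant feedback path, stability over all regressors of prescribed norms is equivalent to a small gain condition on the tail of the time axis. For a constant step size $\mu$, regressors of norm at most $\rho$, and $M\ge D+2$, the worst-case error energy is characterized exactly. It reduces to a scalar minimization when $G$ is a pure delay.**

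**The filtered-x LMS algorithm ($G=F$, with no zeros on the unit circle) is proved stable whenever $\mu\rho^2(2D+1)\|F\|_\infty^2<2$, and this constant is best possible. For transversal filters with amplitude-bounded input, and for every pair of filters with $\mathrm{Re}(G/F)>0$ on the unit circle, the worst-case step-size limit is found explicitly up to a factor $1+O(1/M)$.**

## I. INTRODUCTION

An adaptive filter is robust if the energy of its estimation errors is bounded by a multiple of the energy of the disturbances. Such a guarantee needs no statistical model. This makes it attractive in active noise control, where the reference signal may be tonal, broadband, or nonstationary, and where the error is observed only through a secondary path. This paper asks exactly which step sizes give such a guarantee, and with what constant.

### A. The Small Gain Bound

Rupp and Sayed [1] wrote the LMS and filtered-error LMS (FELMS) algorithms as a lossless map in a loop with a feedback matrix $\mathbf P_N$. Their main result, stated as Theorem 1 of [1] and extended to FELMS in its Section V, is the bound

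$$
\sqrt{\sum_{i=0}^N\bar\mu(i)|e_a(i)|^2}\le\frac{1}{1-\Delta(N)}\left[\|\tilde{\mathbf w}_{-1}\|+\gamma(N)\sqrt{\sum_{i=0}^N\bar\mu(i)|v(i)|^2}\right].\tag{1}
$$

It holds when $\Delta(N)=\|\mathbf P_N\|<1$. Here $e_a$ is the *a priori* error, $v$ is the noise, $\tilde{\mathbf w}_{-1}$ is the initial weight error, $1/\bar\mu(i)$ is the energy of the regressor, and $\gamma(N)=\|\mathbf I-\mathbf P_N\|$. For plain LMS with $\mu(i)\le\bar\mu(i)$, the optimal bound is known from $H^\infty$ theory [3].

The filtered-x LMS (FxLMS) algorithm is covered in [1] under a slow adaptation approximation. The same authors later represented it exactly as a filtered-error scheme [2]. The error filter in that representation is time variant and depends on both the regressors and the step sizes, and so does the resulting sufficient condition.

### B. From Sufficient Conditions to Exact Ones

We strengthen these results in four ways.

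1. Theorem 1 lowers the constant in (1) and extends the bound to FxLMS, with an explicit causal normalization of the step size.
2. Theorem 2 gives the necessary and sufficient form of the small gain condition for FELMS, for $M\ge2$ and a bounded time-variant feedback path.
3. Theorem 3 determines the worst-case error energy over all regressors of bounded norm, for a constant step size and $M\ge D+2$. Corollary 1 evaluates it for LMS, FELMS, and their delayed versions.
4. Theorem 4 gives explicit necessary conditions and explicit sufficient conditions on a constant step size, for $M\ge2$ and a possibly mismatched secondary path model. They coincide when $G$ is a pure delay, and for FxLMS with nonnegative path coefficients. For transversal filters with bounded input and $\mathrm{Re}(G/F)>0$, they agree up to a factor $1+O(1/M)$.

Theorems 3 and 4 are the main results. All necessity statements refer to complex data, as in [1]. The sufficient conditions apply in particular to real data.

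### C. Notation

Boldface letters denote vectors and matrices, and $*$ denotes conjugate transposition. Regressors are rows and weights are columns. The norm $\|\cdot\|$ is the Euclidean, $l_2$, or induced norm, as appropriate. For sequences, $\langle a,b\rangle=\sum_i a^*(i)b(i)$, and a sequence is called *finite* if it has finite support.

The unit delay is $q^{-1}$. A filter $G=\sum_k g_kq^{-k}$ has frequency response $G(\omega)=\sum_k g_ke^{-jk\omega}$ and peak gain $\|G\|_\infty$. The Fourier transform of $y$ is $\hat y$. Frequency integrals are taken over one period with total measure one.

## II. THE ALGORITHM

Let $d(i)=\mathbf u_i\mathbf w+v(i)$, where $\mathbf w$ is an unknown $M\times1$ vector. For $i\ge0$ we consider the update

$$
\mathbf w_i=\mathbf w_{i-1}+\mu(i)\,\mathbf x_i^*\,F[d(i)-\mathbf u_i\mathbf w_{i-1}],\qquad 
\mathbf x_i=G[\mathbf u_i]=\sum_{k=0}^Dg_k\mathbf u_{i-k},\tag{2}
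$$

where $\mu(i)>0$ and $F$ and $G$ are causal FIR filters. Regressors, noise, and errors vanish for $i<0$.

The choice $G=F=1$ gives LMS, $G=1$ gives FELMS, and $G=F$ gives FxLMS. In general, $G$ is the designer's model of the secondary path $F$.

With $\tilde{\mathbf w}_i=\mathbf w-\mathbf w_i$ and $e_a(i)=\mathbf u_i\tilde{\mathbf w}_{i-1}$, recursion (2) becomes

$$
\tilde{\mathbf w}_i=\tilde{\mathbf w}_{i-1}-\mathbf x_i^*y(i),\qquad y(i)=\mu(i)F[e_a(i)+v(i)].\tag{3}
$$

### A. Robust Stability

We use two classes of regressors.

- $\mathcal U(\rho)$ contains all sequences with $\|\mathbf u_i\|\le\rho$.
- $\mathcal S(\rho,b)$ contains the members of $\mathcal U(\rho)$ of transversal form $\mathbf u_i=[u(i),\dots,u(i-M+1)]$ with $|u(i)|\le b$. We always assume $b\ge\rho/\sqrt M$. The choice $\rho^2=Mb^2$ gives all inputs of amplitude at most $b$.

Algorithm (2) is *robustly stable* over a class if there is a constant $C$ such that

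$$
\|e_a\|^2\le C\left(\|\tilde{\mathbf w}_{-1}\|^2+\|v\|^2\right)\tag{4}
$$

for all regressors in the class, all initial weights, and all noise sequences.

### B. Comments on Earlier Analyses

Besides [1] and [2], several lines of work bear on (2).

i) Passivity and averaging methods explain the role of positive realness [4]–[6]. The analysis of general regressor and error filters in [5] assumes a small step size and persistent excitation. The sampled-data analysis in [7] assumes slow variation.

ii) For a sinusoidal reference, the $90^\circ$ phase condition and the limiting effect of the secondary path delay on the step size are classical [8], [9].

iii) Stochastic analyses give step-size bounds in the mean or mean square, in terms of the statistics of the reference [10]–[12].

iv) The factor $2D+1$ is known for delayed gradient methods. Lemma 1 of [13] proves descent for step sizes below $2/(2D+1)$, in units of the inverse Lipschitz constant, when the delays are at most $D$.

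We are not aware of an earlier exact worst-case gain for (2), or of matching worst-case step-size limits for general $F$ and $G$.

## III. A TIME-DOMAIN ANALYSIS

### A. The Energy Relation

Define a Hermitian band matrix $[K_{i,l}]$ by

$$
K_{i+r,i}=K_{i,i+r}^*=\Big(\sum_{k=r}^Dg_k\mathbf u_{i+r-k}\Big)\mathbf x_i^*,\qquad0\le r\le D,\tag{5}
$$

with all other entries zero. Then $K_{i,i}=\|\mathbf x_i\|^2$, and $K_{i+r,i}$ depends only on $\mathbf u_{i-D},\dots,\mathbf u_i$. Put

$$
Q(\mathbf u,y)=\sum_{i,l}y^*(i)K_{i,l}\,y(l).
$$

A subscript $N$ on a scalar sequence denotes its restriction to $0\le i\le N$.

The next identity rearranges the exact representation of FxLMS in [2] so that the step sizes and the error filter enter only through $y$.

*Lemma 1:* Recursion (3) satisfies

$$
\|\tilde{\mathbf w}_N\|^2+2\,\mathrm{Re}\langle y_N,Ge_a\rangle=\|\tilde{\mathbf w}_{-1}\|^2+Q(\mathbf u,y_N).\tag{6}
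$$

*Proof:* Set $\tilde{\mathbf w}_i=\tilde{\mathbf w}_{-1}$ for $i<0$. Since $\tilde{\mathbf w}_{i-k-1}=\tilde{\mathbf w}_{i-1}+\sum_{r=1}^k\mathbf x_{i-r}^*y(i-r)$, we have

$$
G[e_a(i)]=\mathbf x_i\tilde{\mathbf w}_{i-1}+\sum_{r=1}^DK_{i,i-r}\,y(i-r).
$$

Take squared norms in (3), eliminate $\mathbf x_i\tilde{\mathbf w}_{i-1}$ with this relation, and sum over $i$. ■

### B. A Sharp Bound on the Quadratic Form

The norm of $\mathbf x_i$ can be as large as $\rho\sum_k|g_k|$, so estimating (5) entry by entry leads to sums of absolute coefficients. To obtain a bound in terms of $\|G\|_\infty$, we move the filter from the regressor onto $y$.

For $0\le r\le D$, introduce the tails $G_r=\sum_{k=r}^Dg_kq^{-k}$ and the sequences $z_r(n)=\sum_{k=r}^Dg_k^*y(n+k)$. Define

$$
\kappa=\|G\|_\infty\Big(\|G\|_\infty+2\min\Big\{D\|G\|_\infty,\ \sum_{r=1}^D\|G_r\|_\infty\Big\}\Big)\le(2D+1)\|G\|_\infty^2\tag{7}
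$$

and

$$
\Phi(\theta,\omega)=|G(\omega)|^2+2\,\mathrm{Re}\Big[G^*(\omega)\sum_{r=1}^DG_r(\omega)e^{j(\omega-\theta)r}\Big].\tag{8}
$$

*Lemma 2:* Let $\|\mathbf u_n\|\le\rho$ for all integers $n$, and let $y\in l_2$. Then

$$
Q(\mathbf u,y)=\sum_n\Big[\|\mathbf u_n\|^2|z_0(n)|^2+2\,\mathrm{Re}\sum_{r=1}^Dz_r^*(n-r)\,\mathbf u_{n-r}\mathbf u_n^*\,z_0(n)\Big]\tag{9}
$$

and

$$
Q(\mathbf u,y)\le\kappa\rho^2\|y\|^2.\tag{10}
$$

If $\mathbf u_n=\rho e^{j\theta n}\mathbf a$ with $\|\mathbf a\|=1$, then

$$
Q(\mathbf u,y)=\rho^2\int\Phi(\theta,\omega)|\hat y(\omega)|^2d\omega.\tag{11}
$$

*Proof:* See Appendix A. ■

Summing the geometric series in (8) gives

$$
\Phi(\theta,\omega)=2\,\mathrm{Re}\,\frac{G^*(\omega)G(\theta)}{1-e^{-j(\omega-\theta)}}\quad(\theta\ne\omega),\qquad
\Phi(\omega,\omega)=|G(\omega)|^2\,(1+2\tau(\omega)),\tag{12}
$$

where $\tau(\omega)$ is the group delay of $G$. For $G=q^{-D}$ we get $\Phi(\omega,\omega)=2D+1$. The factor $2D+1$ in (7) therefore cannot be reduced.

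## IV. THE FEEDBACK STRUCTURE

### A. $l_2$-Stability with Time-Variant Step Sizes

In this subsection $F=HG$, where $H$ is causal, linear, and possibly time variant. This covers FELMS ($G=1$) and FxLMS ($H=1$). Choose numbers $\bar\mu(i)>0$ such that

$$
Q(\mathbf u,y)\le\sum_i|y(i)|^2/\bar\mu(i)\tag{13}
$$

for every finite $y$ supported on $i\ge0$. Two choices are available.

- By diagonal dominance, (13) holds if $1/\bar\mu(i)\ge\sum_l|K_{i,l}|$. This sum involves no regressor later than $\mathbf u_i$, so it can be computed at time $i$. For $G=1$ it equals $\|\mathbf u_i\|^2$.
- By (10), the constant $\bar\mu=1/(\kappa\rho^2)$ satisfies (13) throughout $\mathcal U(\rho)$.

Let $\mathbf M_N$ and $\bar{\mathbf M}_N$ be the diagonal matrices with entries $\mu(i)$ and $\bar\mu(i)$, $0\le i\le N$. Let $\mathbf H_N$ be the lower triangular matrix of $H$. Define

$$
\mathbf P_N=\mathbf I-\bar{\mathbf M}_N^{-1/2}\mathbf M_N\mathbf H_N\bar{\mathbf M}_N^{-1/2},\qquad\Delta(N)=\|\mathbf P_N\|,\qquad\gamma(N)=\|\mathbf I-\mathbf P_N\|,
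$$

and put $s(i)=\sqrt{\bar\mu(i)}\,G[e_a(i)]$ and $\zeta(i)=\sqrt{\bar\mu(i)}\,G[v(i)]$.

*Theorem 1:* If $F=HG$, (13) holds, and $\Delta(N)<1$, then

$$
\|s_N\|\le\frac{\|\tilde{\mathbf w}_{-1}\|}{\sqrt{1-\Delta^2(N)}}+\frac{\gamma(N)}{1-\Delta(N)}\|\zeta_N\|.\tag{14}
$$

For FxLMS, $\Delta(N)<1$ means that $0<\mu(i)<2\bar\mu(i)$ for $0\le i\le N$.

*Proof:* We have $\bar{\mathbf M}_N^{-1/2}y_N=(\mathbf I-\mathbf P_N)(s_N+\zeta_N)$. Inserting (13) into (6) and completing the square gives

$$
\|\tilde{\mathbf w}_N\|^2+\|s_N\|^2\le\|\tilde{\mathbf w}_{-1}\|^2+\|\mathbf P_Ns_N-(\mathbf I-\mathbf P_N)\zeta_N\|^2.\tag{15}
$$

Write $W=\|\tilde{\mathbf w}_{-1}\|$ and $V=\|\zeta_N\|$. Then $\|s_N\|^2\le W^2+(\Delta\|s_N\|+\gamma V)^2$, so

$$
\|s_N\|\le\frac{\Delta\gamma V+\sqrt{\gamma^2V^2+(1-\Delta^2)W^2}}{1-\Delta^2}.
$$

Subadditivity of the square root gives (14). ■

For $G=1$, this is (1) with a smaller coefficient on the initial error. Corollary 1 shows that the new coefficient is optimal.

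### B. The Converse for the Filtered-Error Algorithm

Now take $G=1$, and let $F$ be a possibly time-variant FIR filter of fixed length. Fix the sequences $\mu(i)$ and $\bar\mu(i)$, and allow all regressors with $\|\mathbf u_i\|^2=1/\bar\mu(i)$. This is the setting of (1), and (15) holds with equality.

Let $\mathbf P$ be the semi-infinite band matrix with leading sections $\mathbf P_N$, and define its tail norm

$$
\Delta_\infty=\lim_{n\to\infty}\ \sup\{\|\mathbf Ps\|:\ \|s\|=1,\ s(i)=0\text{ for }i<n\}.
$$

*Theorem 2:* In this setting, assume that $M\ge2$ and that $\mathbf P$ has bounded entries. A bound $\|s\|\le C(\|\tilde{\mathbf w}_{-1}\|+\|\zeta\|)$ holds for all regressors of the prescribed norms if and only if $\Delta_\infty<1$. If $\Delta_\infty\ge1$, some noise-free run has $\|s\|=\infty$.

*Proof:* Suppose $\Delta_\infty<1$, and choose $n$ for which the supremum above is some $\Delta'<1$. Since $|s(i)|\le\|\tilde{\mathbf w}_{i-1}\|$, induction with (15) bounds $\|s_{n-1}\|$ by a fixed multiple of $\|\tilde{\mathbf w}_{-1}\|+\|\zeta\|$. For $N\ge n$, (15) gives

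$$
\|s_N\|\le\|\tilde{\mathbf w}_{-1}\|+\Delta'\|s_N\|+\|\mathbf P\|\,\|s_{n-1}\|+(1+\|\mathbf P\|)\|\zeta\|,
$$

and the bound follows.

Suppose $\Delta_\infty\ge1$. Choose finite sequences $s^{(1)},s^{(2)},\dots$ with

$$
\|s^{(k)}\|^2=\tfrac14,\qquad\|\mathbf Ps^{(k)}\|^2\ge\tfrac14-2^{-k-1},
$$

each starting after the previous sequence and its image have ended. We make the algorithm produce $s=\sum_ks^{(k)}$ with $v=0$ and $\|\tilde{\mathbf w}_{-1}\|=1$.

If this has been done up to time $i-1$, equality in (15) gives

$$
\|\tilde{\mathbf w}_{i-1}\|^2\ge1-\tfrac12-\tfrac14\ge|s(i)|^2 .
$$

As $M\ge2$, there is a unit row vector $\boldsymbol\phi$ with $\boldsymbol\phi\tilde{\mathbf w}_{i-1}=s(i)$. Take $\mathbf u_i=\boldsymbol\phi/\sqrt{\bar\mu(i)}$. ■

### C. The Exact Worst-Case Error Energy

From now on, $\mu$ is constant, and $F$ and $G$ are arbitrary time-invariant causal FIR filters.

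A *test triple* $(\mathbf u,e,v)$ consists of two finite scalar sequences $e,v$ and a two-sided sequence of row vectors, of any common dimension, with $\|\mathbf u_i\|\le\rho$. The three sequences are not required to satisfy any recursion. Define

$$
J(\mathbf u,e,v)=2\,\mathrm{Re}\langle y,Ge\rangle-Q(\mathbf u,y),\qquad y=\mu F[e+v].\tag{16}
$$

Every run of the algorithm yields test triples. Fix $N$, and set the noise and the regressors to zero after time $N$. In the class $\mathcal S(\rho,b)$, set the noise and the input samples $u(i)$ to zero instead. The new run belongs to the same class, agrees with the old one up to time $N$, and has finite $e_a$. By (6), it satisfies

$$
J(\mathbf u,e_a,v)\le\|\tilde{\mathbf w}_{-1}\|^2.\tag{17}
$$

*Lemma 3:* Suppose there is a $\delta>0$ such that

$$
J(\mathbf u,e,0)\ge\delta\|e\|^2\tag{18}
$$

for all finite $e$ and all $\mathbf u$ in $\mathcal U(\rho)$, or all $\mathbf u$ in $\mathcal S(\rho,b)$. Then (2) is robustly stable over that class.

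*Proof:* The matrix (5) is banded with uniformly bounded entries. Hence $J$ is a quadratic form in $(e,v)$ that is bounded uniformly in $\mathbf u$. By (18), $J(\mathbf u,e,v)\ge\frac\delta2\|e\|^2-C\|v\|^2$ for some constant $C$. Apply (17) and let $N\to\infty$. ■

The next theorem shows that (17) is the only restriction that the algorithm places on the worst-case error energy. For $W,V>0$, let $\Gamma(W,V)$ be the supremum of $\|e_a\|^2$ over all runs with regressors in $\mathcal U(\rho)$, $\|\tilde{\mathbf w}_{-1}\|\le W$, and $\|v\|\le V$. Call a pair $\lambda,\beta\ge0$ *admissible* if

$$
\|e\|^2\le\lambda J(\mathbf u,e,v)+\beta\|v\|^2\quad\text{for all test triples.}\tag{19}
$$

*Theorem 3:* Let $\mu$ be constant and $M\ge D+2$.

i) The worst-case error energy is
$$
\Gamma(W,V)=\min\{\lambda W^2+\beta V^2:\ (\lambda,\beta)\text{ admissible}\},
$$
with the value $\infty$ if no pair is admissible.

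ii) Algorithm (2) is robustly stable over $\mathcal U(\rho)$ if and only if there is a $\delta>0$ such that (18) holds for all test triples $(\mathbf u,e,0)$.

iii) If $J(\mathbf u,e,0)<0$ for some test triple, then $\|\tilde{\mathbf w}_i\|$ grows exponentially in some noise-free run with regressors in $\mathcal U(\rho)$.

*Proof:* See Appendix B. ■

The proof places the regressors almost orthogonally to the weight error. A very small component along the weight error then produces any desired error sequence, while hardly changing the inner products that determine $Q$.

The convexity step uses time shifts, as in the lossless S-procedure of Megretski and Treil [14]. Worst-case regressors have been used to study other gradient schemes in [15].

## V. STEP-SIZE LIMITS

We now turn (18) into explicit conditions. The *phase condition* is

$$
F(\omega)\ne0\quad\text{and}\quad c(\omega):=2\,\mathrm{Re}\frac{G(\omega)}{F(\omega)}>0\qquad\text{for all }\omega.\tag{20}
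$$

When it holds, define

$$
\alpha_{\lim}=\left[\max_{\theta,\omega}\frac{\Phi(\theta,\omega)}{c(\omega)}\right]^{-1}.\tag{21}
$$

The maximum is positive because the average of $\Phi$ over $\theta$ is $|G(\omega)|^2$.

*Theorem 4:* Let $\mu>0$ be constant and $M\ge2$.

i) If (2) is robustly stable over $\mathcal S(\rho,b)$, and in particular if it is robustly stable over $\mathcal U(\rho)$, then (20) holds and $\mu\rho^2<\alpha_{\lim}$.

ii) If (20) holds and $\mu\rho^2\kappa<\min_\omega c(\omega)$, then (2) is robustly stable over $\mathcal U(\rho)$.

iii) If (20) holds and $\mu(\rho^2+C_0b^2)<\alpha_{\lim}$, then (2) is robustly stable over $\mathcal S(\rho,b)$. The constant $C_0$ is given in (33) and depends only on $F$ and $G$.

*Proof:* Part i) is proved in Appendix C. Under (20), put $h=Fe$, and let $c$ also denote the Fourier multiplier with symbol $c(\omega)$. Parseval's identity gives

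$$
J(\mathbf u,e,0)=\mu\langle h,ch\rangle-\mu^2Q(\mathbf u,h),\qquad\|h\|\ge\min_\omega|F(\omega)|\,\|e\|.
$$

Part ii) now follows from (10) and Lemma 3. Part iii) follows in the same way from the inequality

$$
Q(\mathbf u,h)\le\frac{\rho^2+C_0b^2}{\alpha_{\lim}}\langle h,ch\rangle,\qquad\mathbf u\in\mathcal S(\rho,b),\tag{22}
$$

which is proved in Appendix D. ■

In particular, assume (20) and consider a transversal filter of length $M\ge2$ with input amplitude at most $b$. The supremum $\mu_{\lim}$ of its robustly stable step sizes satisfies

$$
\frac{\alpha_{\lim}}{(M+C_0)\,b^2}\le\mu_{\lim}\le\frac{\alpha_{\lim}}{M\,b^2}.\tag{23}
$$

The upper bound comes from inputs made of one strong tone and one weak tone. For long filters, these inputs are therefore asymptotically the worst among all bounded signals, stationary or not.

### A. The Filtered-Error and Delayed LMS Algorithms

Let $G=q^{-D}$ and let $F$ be arbitrary. The case $D=0$ is FELMS. Define

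$$
\bar\rho^2=(2D+1)\rho^2,\qquad P(\omega)=1-\mu\bar\rho^2e^{jD\omega}F(\omega),\qquad\Delta=\max_\omega|P(\omega)|.
$$

*Corollary 1:* Let $\mu$ be constant, $G=q^{-D}$, and $M\ge2$. Algorithm (2) is robustly stable, over either class, if and only if $\Delta<1$. If $\Delta<1$ and $M\ge D+2$, then

$$
\Gamma(W,V)=\inf_{\ell>1/(1-\Delta^2)}\left\{\ell\bar\rho^2W^2+V^2\max_\omega\frac{\ell(\ell-1)\,|1-P(\omega)|^2}{\ell(1-|P(\omega)|^2)-1}\right\}.\tag{24}
$$

*Proof:* Here $\kappa=\Phi(\omega,\omega)=2D+1$. Parts i) and ii) of Theorem 4 show that robust stability is equivalent to (20) together with $\mu\bar\rho^2<\min c$. This is the condition $\Delta<1$.

For (24), use (10) and complete the square in (16):

$$
\bar\rho^2J\ge\int\left(|\hat e|^2-|P\hat e-(1-P)\hat v|^2\right)d\omega.
$$

Hence $(\ell\bar\rho^2,\beta)$ is admissible if

$$
|e_0|^2\le\ell\left(|e_0|^2-|P(\omega)e_0-(1-P(\omega))v_0|^2\right)+\beta|v_0|^2\tag{25}
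$$

for all $\omega$ and all complex $e_0,v_0$. Condition (25) is also necessary. To see this, take $\mathbf u_n=\rho e^{j\omega n}$, take for $e$ and $v$ increasingly long segments of $e_0e^{j\omega n}$ and $v_0e^{j\omega n}$, and use (11).

Condition (25) forces $\ell(1-\Delta^2)\ge1$. When this inequality is strict, a discriminant computation shows that the least possible $\beta$ is the maximum in (24). Equality is possible only if $\Delta=0$, since otherwise the cross term in (25) is nonzero at a frequency where $|P|=\Delta$. In that case $\ell=1$ and the least $\beta$ is $1$, which is the limit $\ell\downarrow1$ in (24). Now apply Theorem 3. ■

For $D=0$, the frequency condition (31) of [1], with $\alpha=\mu\rho^2$, is thus necessary as well as sufficient for the constant step-size algorithm. As $V\to0$, the worst-case energy tends to $\rho^2W^2/(1-\Delta^2)$. This matches (14), whereas the coefficient in (1) gives $\rho^2W^2/(1-\Delta)^2$.

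### B. The Filtered-x LMS Algorithm

*Corollary 2:* Let $\mu$ be constant, let $M\ge2$, and let $G=F=\sum_{k=0}^Df_kq^{-k}$ have no zeros on the unit circle.

i) FxLMS is robustly stable over $\mathcal U(\rho)$ if
$$
\mu\rho^2(2D+1)\|F\|_\infty^2<2.\tag{26}
$$
For $F=q^{-D}$, this condition is also necessary.

ii) If all $f_k\ge0$, FxLMS is robustly stable, over either class, if and only if
$$
\mu\rho^2\Big(\sum_kf_k\Big)\Big(\sum_k(2k+1)f_k\Big)<2.
$$

iii) If $F$ has linear phase with group delay $\tau$, then (23) holds with
$$
\alpha_{\lim}=\frac{2}{(2\tau+1)\|F\|_\infty^2}.
$$

*Proof:* Here $c=2$. Part i) follows from Theorem 4, (7), and Corollary 1.

For ii), each tail attains its peak gain at $\omega=0$. Hence $\kappa\le\Phi(0,0)=(\sum f_k)(\sum(2k+1)f_k)$, and parts i) and ii) of Theorem 4 give the two directions.

For iii), write $F(\omega)=e^{j\varphi}e^{-j\tau\omega}A(\omega)$, with $A$ real and $2\tau$ a nonnegative integer. By (12),

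$$
\Phi(\theta,\omega)=A(\theta)A(\omega)\,\frac{\sin\big((2\tau+1)(\omega-\theta)/2\big)}{\sin\big((\omega-\theta)/2\big)}.\tag{27}
$$

Its maximum is $(2\tau+1)\|F\|_\infty^2$, attained with $\theta=\omega$ at the peak of $|F|$. ■

If $F$ does vanish on the unit circle, (26) still bounds the energy of the residual $F[e_a]$, by Theorem 1 with $\bar\mu=1/(\kappa\rho^2)$.

For a tone of frequency $\omega$, the slow adaptation rule of [1] reads $\mu\rho^2|F(\omega)|^2<2$. By Theorem 4 and (12), robust stability requires $\mu\rho^2|F(\omega)|^2(1+2\tau(\omega))<2$ at every frequency.

## VI. AN EXAMPLE

One might expect $\alpha_{\lim}$ to be the exact limit over $\mathcal U(\rho)$ for every filter. The following example shows that it is not.

Take $\rho=1$, $M\ge5$, and

$$
G=F=-1+3q^{-1}+3q^{-2}-q^{-3}.
$$

This filter has linear phase with $\tau=3/2$ and $A=12x-8x^3$, where $x=\cos(\omega/2)$. Hence $\|F\|_\infty^2=32$, and (27) gives $\max\Phi=128$.

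Let $u_n$ be the scalar periodic sequence that repeats $1,1,-1,-1$, starting at $n=0$. Its filtered version repeats $-8,0,8,0$. By (5), the entries $K_{n+r,n}$ for $r=0,1,2,3$ are $64,-8,-32,8$ when $n$ is even, and zero when $n$ is odd.

Let $h$ repeat $8,-1,-8,1$. Each pair of samples contributes $65$ to $\|h\|^2$ and

$$
64\cdot64+2\cdot8\,(8+256+8)=8448
$$

to $Q(\mathbf u,h)$. The sequence $h$ contains only the frequencies $\pm\pi/2$, where $F\ne0$, so $h=Fe$ for a periodic $e$. A long segment of $e$ has $J(\mathbf u,e,0)<0$ whenever $\mu>130/8448$.

By Theorem 3, FxLMS then diverges for some bounded regressors, although $130/8448<2/128$.

This $F$ has a simple zero at $\omega=\pi$ and no other zero on the unit circle. A small real change in $f_0$ moves that zero off the circle, and the strict gap persists by continuity. For the perturbed filter, (20) holds and the step-size limit over $\mathcal U(1)$ is strictly below $\alpha_{\lim}$.

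## VII. CONCLUDING REMARKS

For a constant step size, bounded complex regressors, and $M\ge D+2$, the energy relation determines both the stability region and the worst-case error energy of (2). The stability region is explicit when the regressor filter is a pure delay, and for FxLMS with nonnegative path coefficients. For transversal filters with bounded input that satisfy the phase condition, (23) gives the step-size limit up to a factor $1+O(1/M)$.

Two questions remain open. For a general $G$ and unstructured regressors, the exact condition in Theorem 3 is variational, and Section VI shows that it does not reduce to the two-frequency formula (21). Also, the limits over real data alone may be larger than those found here.

## APPENDIX A
## PROOF OF LEMMA 2

All the forms involved are bounded on $l_2$, so we may take $y$ finite. Let $\mathbf A_{l,m}=g_{l-m}^*\mathbf u_m^*y(l)$, with $g_k=0$ outside $0\le k\le D$. Define

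$$
\mathbf d_n=\sum_m\mathbf A_{n,m}=\mathbf x_n^*y(n),\qquad
\mathbf h_n=\sum_l\mathbf A_{l,n}=\mathbf u_n^*z_0(n),\qquad
\mathbf t_n=\sum_{m\le n<l}\mathbf A_{l,m}.
$$

Then $\mathbf t_n-\mathbf t_{n-1}=\mathbf h_n-\mathbf d_n$. Also, (5) gives $\sum_{l>n}y^*(l)K_{l,n}y(n)=\mathbf t_n^*\mathbf d_n$. Therefore

$$
\begin{aligned}
Q&=\sum_n\left(\|\mathbf d_n+\mathbf t_n\|^2-\|\mathbf t_n\|^2\right)\\
&=\sum_n\left(\|\mathbf h_n+\mathbf t_{n-1}\|^2-\|\mathbf t_{n-1}\|^2\right)
=\sum_n\left(\|\mathbf h_n\|^2+2\,\mathrm{Re}\,\mathbf t_{n-1}^*\mathbf h_n\right).
\end{aligned}
$$

Since $\mathbf t_{n-1}=\sum_{r=1}^D\mathbf u_{n-r}^*z_r(n-r)$, this is (9). We have $\hat z_r=G_r^*\hat y$, so (11) follows from (9) and Parseval's identity.

By (9) and the Cauchy–Schwarz inequality,

$$
Q\le\rho^2\|z_0\|\Big(\|z_0\|+2\sum_{r=1}^D\|z_r\|\Big),\qquad\|z_r\|\le\|G_r\|_\infty\|y\|.
$$

To obtain (10), it remains to show that $\sum_{r\ge1}\|z_r\|\le D\|G\|_\infty\|y\|$.

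Apply $G$ to the sequence that equals $e^{j\omega n}$ for $-D\le n\le-1$ and is zero elsewhere. Its energy is $D$, and the output at times $n=0,\dots,D-1$ is $e^{j\omega n}G_{n+1}(\omega)$. Hence

$$
\sum_{r=1}^D|G_r(\omega)|^2\le D\|G\|_\infty^2\quad\text{for every }\omega.
$$

It follows that $\sum_{r\ge1}\|z_r\|^2\le D\|G\|_\infty^2\|y\|^2$. One more application of the Cauchy–Schwarz inequality completes the proof.

## APPENDIX B
## PROOF OF THEOREM 3

*Step 1: Preparing a test triple.* Fix a test triple, and write $J$ for its value in (16). Shift time so that $e$, $v$, and $y$ are supported in $[D,n-1]$ for some $n$. Only $\mathbf u_0,\dots,\mathbf u_{n-1}$ then affect $J$. By (9), they do so only through the products $\mathbf u_l\mathbf u_m^*$ with $|l-m|\le D$.

These products can be reproduced in dimension $D+1\le M-1$ by choosing the vectors one at a time. The previous $D$ choices define an isometry from the span of $\mathbf u_{i-D},\dots,\mathbf u_{i-1}$ into $\mathbb C^{D+1}$. It extends to the span that also contains $\mathbf u_i$, because that span has dimension at most $D+1$.

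Below, we only use triples that satisfy a strict inequality on $J$. After shrinking $\mathbf u$ slightly, we may thus assume $\max_i\|\mathbf u_i\|<\rho$.

*Step 2: One block.* Suppose the weight error at the start of a block of $n$ iterations is $R\boldsymbol\xi$, with $\|\boldsymbol\xi\|=1$. Embed the $\mathbf u_i$ isometrically among the row vectors that annihilate $\boldsymbol\xi$. For $t>0$, apply the noise $tv(i)$ and the regressors

$$
\mathbf u_i'=\mathbf u_i+\sigma(i)\boldsymbol\xi^*,\qquad
\sigma(i)=\frac{te(i)-\mathbf u_i\tilde{\mathbf w}_{i-1}}{\boldsymbol\xi^*\tilde{\mathbf w}_{i-1}},\qquad0\le i<n.
$$

This definition is causal. It gives $e_a(i)=te(i)$, so the update signal in (3) is $ty(i)$.

As long as the earlier regressors have norm at most $\rho$, (3) gives $\|\tilde{\mathbf w}_{i-1}-R\boldsymbol\xi\|=O(t)$. For small $t/R$, the denominator is then nonzero and $\sigma(i)=O(t/R)$. Hence $\|\mathbf u_i'\|^2=\|\mathbf u_i\|^2+|\sigma(i)|^2\le\rho^2$. By induction, the whole block is well defined and respects the norm bound. The implied constants do not depend on $t$, $R$, or $\boldsymbol\xi$.

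Since $\mathbf u_l'\mathbf u_m'^*=\mathbf u_l\mathbf u_m^*+\sigma(l)\sigma^*(m)$, Lemma 1 shows that the block changes the weight-error energy from $R^2$ to

$$
R^2-t^2\left(J+O(t^2/R^2)\right).\tag{28}
$$

Successive blocks do not interact. The response of $F$ ends within each block, and $y$ vanishes during the first $D$ iterations of the next one.

*Step 3: Repeating the block.* If $v=0$ and $J<0$, use $t=t_0R$ in each block, with $t_0$ small and fixed. By (28), each block multiplies $R^2$ by at least $1+t_0^2|J|/2$. This proves iii).

Next suppose $J<W^2$ and $\|v\|\le V$. Start from $R=W$ and run $m$ blocks with $t=m^{-1/2}$. For large $m$, induction with (28) shows that after $k\le m$ blocks

$$
R^2=W^2-kJ/m+O(k/m^2),
$$

which stays bounded away from zero. Step 2 therefore applies to every block. The total error energy is $\|e\|^2$, and the total noise energy is $\|v\|^2$. Hence $\Gamma(W,V)\ge\|e\|^2$. Scaling $e$ and $v$ extends this to the case $J=W^2$.

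Together with (17), this gives $\Gamma(W,V)=\Psi(W^2,V^2)$, where

$$
\Psi(p_1,p_2)=\sup\{\|e\|^2:\ J(\mathbf u,e,v)\le p_1,\ \|v\|^2\le p_2\}.
$$

The supremum is over test triples, and it is $-\infty$ if there are none.

*Step 4: Duality.* Scaling $e$ and $v$ by $t$ multiplies $\|e\|^2$, $\|v\|^2$, and $J$ by $t^2$. Placing two triples far apart in time adds these three quantities. So $\Psi$ is positively homogeneous and superadditive, and hence concave. It is also nondecreasing in each argument and nonnegative on the positive quadrant.

If $\Psi(W^2,V^2)<\infty$, then $\Psi<\infty$ everywhere, and $\Psi$ has a supergradient $(\lambda,\beta)$ at $(W^2,V^2)$. Monotonicity gives $\lambda,\beta\ge0$. Homogeneity gives $\Psi(p_1,p_2)\le\lambda p_1+\beta p_2$ everywhere, with equality at $(W^2,V^2)$. Taking $(p_1,p_2)=(J,\|v\|^2)$ shows that $(\lambda,\beta)$ is admissible.

Conversely, every admissible pair satisfies $\Psi(W^2,V^2)\le\lambda W^2+\beta V^2$. This proves i).

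Robust stability implies $\Gamma(1,1)<\infty$, so an admissible pair exists. Setting $v=0$ in (19) gives (18). The converse is Lemma 3, and ii) follows.

## APPENDIX C
## PROOF OF THEOREM 4, PART i)

Assume robust stability over $\mathcal S(\rho,b)$. We show that

$$
\Lambda(\theta,\omega):=2\,\mathrm{Re}[F^*(\omega)G(\omega)]-\mu\rho^2|F(\omega)|^2\Phi(\theta,\omega)>0\tag{29}
$$

for all $\theta,\omega$. Averaging (29) over $\theta$ gives (20). Dividing (29) by $|F(\omega)|^2$ then gives $\mu\rho^2<\alpha_{\lim}$.

*Step 1: A two-tone input.* Fix $\theta\ne\omega$ modulo $2\pi$. For $0\le\eta\le1$ and $i\ge0$, let

$$
u(i)=\frac{\rho}{\sqrt M}\left[(1-\eta)e^{j\theta i}+\eta e^{j\omega i}\right].
$$

The resulting regressors belong to $\mathcal S(\rho,b)$. Put $\mathbf a_\theta=M^{-1/2}[1,e^{-j\theta},\dots,e^{-j(M-1)\theta}]$. For $i\ge M$,

$$
\mathbf u_i=\rho\left[(1-\eta)e^{j\theta i}\mathbf a_\theta+\eta e^{j\omega i}\mathbf a_\omega\right].
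$$

For $i\ge n_0:=M+D$, the vector $\mathbf x_i$ has the same form, with the two terms multiplied by $G(\theta)$ and $G(\omega)$.

Take $\|\tilde{\mathbf w}_{-1}\|=1$. Let $v(i)=-\mathbf u_i\tilde{\mathbf w}_{-1}$ for $i<n_0$, and $v(i)=0$ afterwards. Then $\varepsilon=e_a+v$ vanishes before time $n_0$, and the weights do not move before then. By (4), $\|\varepsilon\|^2\le B$, where $B$ does not depend on $\theta$, $\omega$, or $\eta$.

Below, $O(\eta)$ denotes a number, or a sequence measured in $l_2$, of size at most a constant times $\eta$. That constant may depend on $\theta$ and $\omega$.

For $i\ge n_0$, define

$$
p(i)=\rho e^{j\theta i}\mathbf a_\theta\tilde{\mathbf w}_{i-1},\qquad r(i)=\rho e^{j\omega i}\mathbf a_\omega\tilde{\mathbf w}_{i-1},
$$

and let both be zero earlier. Thus $\varepsilon=(1-\eta)p+\eta r$. Write $L_\theta=1-e^{j\theta}q^{-1}$, and let $\delta_{n_0}$ be the unit pulse at $n_0$. From (3), with $y=\mu F\varepsilon$,

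$$
L_\theta p=p(n_0)\delta_{n_0}-\mu\rho^2e^{j\theta}G^*(\theta)\,q^{-1}F\varepsilon+O(\eta),\qquad L_\omega r=O(1).\tag{30}
$$

Let $\chi=L_\theta+\mu\rho^2e^{j\theta}G^*(\theta)q^{-1}F$. For $\eta=0$ and $\tilde{\mathbf w}_{-1}=\mathbf a_\theta^*$, (30) says that $\chi\varepsilon$ is a nonzero pulse. Since $\varepsilon\in l_2$, the polynomial $\chi$ has no zero on the unit circle.

*Step 2: The error concentrates at $\omega$.* Now let $0<\eta<1$. Because $M\ge2$, the vectors $\mathbf a_\theta^*$ and $\mathbf a_\omega^*$ are independent. Choose the unit vector $\tilde{\mathbf w}_{-1}$ in their span with $\mathbf a_\theta\tilde{\mathbf w}_{-1}=0$, so that $p(n_0)=0$.

Apply $L_\theta L_\omega$ to $\varepsilon=(1-\eta)p+\eta r$ and use (30). This gives $\chi L_\omega\varepsilon=O(\eta)$. By Step 1 and Parseval's identity,

$$
L_\omega\varepsilon=O(\eta).\tag{31}
$$

*Step 3: The weight error tends to zero.* The sequences $\varepsilon$, $L_\theta p$, and $L_\omega r$ lie in $l_2$. Hence so does $\eta L_\theta r=L_\theta\varepsilon-(1-\eta)L_\theta p$. Since $L_\theta r-L_\omega r=(e^{j\omega}-e^{j\theta})q^{-1}r$, we get $r(i)\to0$, and then $p(i)\to0$. The weight error stays in the span of $\mathbf a_\theta^*$ and $\mathbf a_\omega^*$, so $\tilde{\mathbf w}_i\to\mathbf 0$.

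*Step 4: Energy balance.* Letting $N\to\infty$ in (6) gives

$$
1=2\,\mathrm{Re}\langle y,Ge_a\rangle-Q(\mathbf u,y).
$$

Since $y$ vanishes before $n_0$, the right side involves only errors and regressors at times $i\ge M$. At those times, $e_a$ differs from $\varepsilon$ in at most $D$ samples, each by $O(\eta)$. Also, $\mathbf u_i$ differs from $\rho e^{j\theta i}\mathbf a_\theta$ by $O(\eta)$, uniformly in $i$. By (5) and (11),

$$
1=\mu\int\Lambda(\theta,\nu)|\hat\varepsilon(\nu)|^2d\nu+O(\eta).
$$

The difference $|\Lambda(\theta,\nu)-\Lambda(\theta,\omega)|$ is at most a constant times $|1-e^{j(\omega-\nu)}|$. So (31) and the Cauchy–Schwarz inequality give

$$
1=\mu\Lambda(\theta,\omega)\|\varepsilon\|^2+O(\eta).
$$

Letting $\eta\to0$ yields $\Lambda(\theta,\omega)\ge1/(\mu B)$. By continuity, this also holds at $\theta=\omega$, which proves (29).

## APPENDIX D
## DERIVATION OF THE BOUND (22)

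Let $\mathbf u\in\mathcal S(\rho,b)$ and let $h$ be finite. On $\mathbb Z^2$, define

$$
X(m,n)=u^*(m)h(n),\qquad\Omega=\{(m,n):\ n-M<m\le n\},\qquad Z=1_\Omega X.
$$

We compare filtering $X$ and then restricting to the strip $\Omega$ with restricting first and filtering afterwards.

*Step 1: A boundary estimate.* Consider two-dimensional filters $(TX)(p)=\sum_a t(a)X(p+a)$ and $(T'X)(p)=\sum_{a'}t'(a')X(p+a')$ with summable coefficients. For $a=(a_1,a_2)$, put $d(a)=|a_1-a_2|$. We claim that

$$
\Big|\langle TZ,T'Z\rangle-\sum_{p\in\Omega}(TX)^*(p)\,(T'X)(p)\Big|
\le2b^2\|h\|^2\sum_{a,a'}|t(a)||t'(a')|\big(d(a)+d(a')\big).\tag{32}
$$

The difference on the left equals

$$
\sum_{a,a'}t^*(a)t'(a')\sum_pX^*(p+a)X(p+a')\big[1_\Omega(p+a)1_\Omega(p+a')-1_\Omega(p)\big].
$$

Write $p=(m,n)$ and fix $n$. The indicators $1_\Omega(p+a)$ and $1_\Omega(p)$ differ for at most $2d(a)$ values of $m$. So the bracket is nonzero for at most $2d(a)+2d(a')$ values of $m$. Each such term has modulus at most $b^2|h(n+a_2)||h(n+a_2')|$. Summing over $n$ with the Cauchy–Schwarz inequality proves (32).

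*Step 2: The form $Q$.* For $0\le r\le D$, let

$$
(T_rX)(m,n)=\sum_{k=r}^Dg_k^*X(m-r,\,n-r+k)=u^*(m-r)z_r(n-r),
$$

where $z_r$ is formed from $h$. The term with index $k$ has $d=k$. By the shift structure, (9) becomes

$$
Q(\mathbf u,h)=\sum_\Omega\Big[|T_0X|^2+2\,\mathrm{Re}\sum_{r=1}^D(T_rX)^*\,T_0X\Big].
$$

The filter $T_r$ multiplies the exponential $e^{-j\theta m}e^{j\omega n}$ by $e^{j(\theta-\omega)r}G_r^*(\omega)$. Let $\hat Z(\theta,\omega)$ be the transform of $Z$ with respect to these exponentials. Then (32) and (8) give

$$
Q(\mathbf u,h)\le\iint\Phi\,|\hat Z|^2\,d\theta\,d\omega+C_1b^2\|h\|^2,\qquad
C_1=2\sum_{k,l=0}^D(2k+1)(k+l)|g_k||g_l|.
$$

*Step 3: The form with symbol $c$.* By (20), the function $\sqrt{c(\omega)}$ is smooth. Its Fourier coefficients $\psi_k$ therefore satisfy

$$
C_2:=4\Big(\sum_k|\psi_k|\Big)\Big(\sum_k|k||\psi_k|\Big)<\infty.
$$

Let $S$ be the filter with response $\sqrt c$, acting on the variable $n$. By (32),

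$$
\iint c(\omega)|\hat Z|^2\,d\theta\,d\omega=\|SZ\|^2\le\sum_n\|\mathbf u_n\|^2|(Sh)(n)|^2+C_2b^2\|h\|^2\le\rho^2\langle h,ch\rangle+C_2b^2\|h\|^2.
$$

Finally, $\Phi\le c/\alpha_{\lim}$ by (21), and $\|h\|^2\le\langle h,ch\rangle/\min c$. Combining Steps 2 and 3 gives (22) with

$$
C_0=\frac{\alpha_{\lim}C_1+C_2}{\min_\omega c(\omega)}.\tag{33}
$$
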